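# A Short Proof of Optimal Complexity for a Fast Newton Method Under Local Lipschitz Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the complexity theorem of Gratton, Jerad and Toint for AN2CLS, an adaptive Newton method for nonconvex functions with locally Lipschitz Hessians. Successful iterations are counted by summing a single inequality. The argument needs no lower bound on the eigenvalues of the Hessian. For the unmodified algorithm, it improves the known $\mathcal O(|\log\epsilon|\,\epsilon^{-3/2})$ bound to the optimal order $\mathcal O(\epsilon^{-3/2})$. The explicit constants of the original theorem follow from the same summation.

---

When the Hessian of a function that is bounded below is globally Lipschitz continuous, cubic regularization finds a gradient of norm at most $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations [10], and this order is optimal [2]. Following the first-order proposal of [13], Xie et al. [12] weakened the smoothness assumption, imposing it only between nearby points and letting the Lipschitz constant grow with the gradient. In this setting, Gratton, Jerad and Toint [6] introduced AN2CLS, which takes regularized Newton steps or negative curvature steps and requires no knowledge of the problem's constants. Their main result [6, Theorem 2.5] is an $\mathcal O(|\log\epsilon|\,\epsilon^{-3/2})$ iteration bound, under the additional assumption that negative curvature is bounded on a level set.

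Their proof follows [5]. It divides the successful iterations into three classes, counts two of them by the decrease in the objective, and bounds the third, where the gradient is halved, in terms of the other two. Similar alternatives between decreasing the objective and contracting the gradient appear in [9, 8]. The same count is applied to tensor methods in [7], again with a logarithmic factor.

Bounds without this factor are known for other algorithms. Zhou et al. [14] obtain one for a Newton-CG method when the Hessian is Lipschitz continuous. Fang, Marumo and Takeda [4] obtain one for cubic regularization under a gradient-dependent bound on the third derivative. Closest in technique to the present note are Doikov and Nesterov [3] and Semenov, Jaggi and Doikov [11, Lemma 1 and Theorem 1]. Working with positive semidefinite matrices, they bound the decrease at each step in terms of the ratio of consecutive gradient norms, and then telescope.

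We borrow this last idea. The new observation is that, in AN2CLS, the factor by which an accepted step increases the gradient is at most quadratic in the decrease achieved by that step, measured in units of $\epsilon^{3/2}$. This holds even for negative curvature steps and for steps too long for the smoothness assumption to apply. The three counts then become one sum, and both the curvature assumption and the logarithmic factor disappear. We are not aware of an earlier proof of either improvement for AN2CLS.

Section 1 recalls the algorithm and the elementary properties of its steps. Section 2 proves the complexity bound and recovers the theorem of [6]. Section 3 concludes. No result from the cited papers is used in the proofs.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $I$ for the identity, and $\lambda_{\min}$ for the smallest eigenvalue. At an iterate $x_k$, we set $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. The index $k$ is dropped when only one iteration is involved. By convention, $\log 0=-\infty$.

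## 1 The AN2CLS Algorithm and Its Steps

The aim is to find $x\in\mathbb R^n$ with $\|\nabla f(x)\|\le\epsilon$, where $f$ has the following properties.

**AS.1** $f:\mathbb R^n\to\mathbb R$ is of class $C^2$.

**AS.2** $f$ is bounded below by a constant $f_{\rm low}$.

**AS.3** For some $L_0,L_1\ge0$ and $\delta>0$,
$$\|\nabla^2f(y)-\nabla^2f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\,\|y-x\|\quad\text{whenever }\|y-x\|\le\delta .$$

The analysis of [6] also uses the next assumption, which we need only to recover its constants.

**AS.4** For some $\kappa_B\ge0$, $\lambda_{\min}(\nabla^2f(x))\ge-\kappa_B$ whenever $f(x)\le f(x_0)$.

We state the method of [6] together with its requirements on the step.

---

**Algorithm 1.1: AN2CLS**

**Step 0: Initialization.** Choose $x_0$, $\epsilon\in(0,1]$, $\sigma_0\ge\sigma_{\min}>0$, $\kappa_C\ge1$, $\kappa_\theta\ge0$, $\theta\in(0,1]$, $\vartheta\ge1$, $0<\gamma_1<1<\gamma_2\le\gamma_3$ and $0<\eta_1\le\eta_2<1$. Set $k=0$ and
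$$a=1+\kappa_C+\kappa_\theta,\qquad c=1+\tfrac32(1-\eta_2)\theta^2\kappa_C^2,$$
$$\kappa_{\rm slow}=a+\sqrt{a^2+\vartheta},\qquad \kappa_{\rm upnewt}=a+3(1-\eta_2).$$

**Step 1: Termination.** Stop if $\|g_k\|\le\epsilon$.

**Step 2: Trial step.** Compute $\mu_k\ge0$ and a step $s_k$ of one of two kinds.

- *Newton step*, if $\mu_k\le\kappa_C\sqrt{\sigma_k}\|g_k\|$. With $r_k=g_k+\big(H_k+(\sqrt{\sigma_k}\|g_k\|+\mu_k)I\big)s_k$, it satisfies
$$s_k^\top(H_k+\mu_kI)s_k\ge0,\qquad r_k^\top s_k=0,\qquad \|r_k\|\le\kappa_\theta\|g_k\|\min(\sqrt{\sigma_k}\|s_k\|,1).\tag{1.1}$$
Set $\kappa_k=\kappa_{\rm upnewt}$.

- *Curvature step*, if $\mu_k>\kappa_C\sqrt{\sigma_k}\|g_k\|$. It is $s_k=\theta\kappa_Cu_k/\sqrt{\sigma_k}$, where
$$\|u_k\|=1,\qquad g_k^\top u_k\le0,\qquad u_k^\top H_ku_k\le-\theta\mu_k,\qquad\|H_ku_k\|\le\mu_k/\theta.\tag{1.2}$$
Set $\kappa_k=c+\kappa_C\mu_k/\sqrt{\sigma_k}$.

**Step 3: Acceptance.** Let
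$$t_k=\sqrt{\sigma_k}\|s_k\|,\qquad q_k=-g_k^\top s_k-\tfrac12s_k^\top H_ks_k,$$
$$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{q_k},\qquad R_k=\frac{\|\nabla f(x_k+s_k)\|}{\|g_k\|}.$$
The iteration is *successful* if it passes three tests:

- (T1) $\rho_k\ge\eta_1$;
- (T2) $R_k\le\kappa_k/\epsilon$;
- (T3) for a Newton step, $R_k\le\frac12$ or $t_k\ge1/\kappa_{\rm slow}$.

In that case $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.

**Step 4: Regularization.** Choose
$$\sigma_{k+1}\in\begin{cases}[\max(\sigma_{\min},\gamma_1\sigma_k),\sigma_k]&\text{if successful and }\rho_k\ge\eta_2,\\ [\sigma_k,\gamma_2\sigma_k]&\text{if successful and }\rho_k<\eta_2,\\ [\gamma_2\sigma_k,\gamma_3\sigma_k]&\text{if unsuccessful.}\end{cases}$$
Increase $k$ by one and return to Step 1.

---

This statement makes explicit three conventions on which the proofs in [6] rely: $\mu_k\ge0$, $\sigma_0\ge\sigma_{\min}$, and $\sigma_k$ increases after every rejection, whichever test caused it.

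To describe the two kinds of step on a common scale, define
$$\nu_k=\max\Big(\|g_k\|,\ \frac{\mu_k}{\kappa_C\sqrt{\sigma_k}}\Big)>\epsilon .$$
For a Newton step, $\nu=\|g\|$. For a curvature step, $\mu=\kappa_C\sqrt\sigma\,\nu$ and $\kappa_k=c+\kappa_C^2\nu$. The next lemma collects elementary estimates from [6] in this notation.

**Lemma 1.1.** *A Newton step satisfies*
$$0<t\le1,\qquad q\ge\frac{t^2\nu}{\sqrt\sigma},\qquad\|g+Hs\|\le at\|g\|,$$
*and a curvature step satisfies*
$$t=\theta\kappa_C,\qquad q\ge\frac{t^3\nu}{2\sqrt\sigma},\qquad\|g+Hs\|\le\|g\|+\kappa_C^2\nu .$$
*In particular, $q\ge\frac12\sigma\|g\|\|s\|^3>0$ in both cases.*

**Proof.** A Newton step is nonzero, since otherwise (1.1) would give $g=r=0$. From $r^\top s=0$,
$$-g^\top s=s^\top(H+\mu I)s+\sqrt\sigma\|g\|\|s\|^2 .$$
The first term on the right is nonnegative, so the Cauchy–Schwarz inequality gives $t\le1$. Subtracting $\frac12s^\top Hs\le\frac12s^\top(H+\mu I)s$ gives $q\ge\sqrt\sigma\|g\|\|s\|^2=t^2\nu/\sqrt\sigma$. The third bound follows from $g+Hs=r-(\sqrt\sigma\|g\|+\mu)s$.

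For a curvature step, (1.2) gives $t=\theta\kappa_C$, $q\ge\frac12\theta\mu\|s\|^2$ and $\|Hs\|\le\mu\|s\|/\theta$. Now substitute $\mu=\kappa_C\sqrt\sigma\,\nu$. $\square$

## 2 Complexity Analysis by a Single Summation

We assume that $\|g_0\|>\epsilon$, since otherwise the algorithm stops at once. Then $D=f(x_0)-f_{\rm low}$ is positive. We use the following constants from [6], none of which depends on $\epsilon$:
$$\kappa_{\max}=\gamma_3\max\Big(\sigma_0,\ \frac{\theta^2\kappa_C^2}{\delta^2},\ \frac1{\delta^2},\ \frac{L_0+L_1}{3(1-\eta_2)},\ \frac{L_0+L_1}{\vartheta}\Big),$$
$$\kappa_{\rm decr}=\frac{D\kappa_{\rm slow}^2\sqrt{\kappa_{\max}}}{\eta_1},\qquad\kappa_{\rm ncurv}=\frac{2D\sqrt{\kappa_{\max}}}{\eta_1\theta^3\kappa_C^3}.$$

We first record what Taylor's formula gives at an iteration with $\sigma\ge\kappa_{\max}/\gamma_3$. By Lemma 1.1, such an iteration has $\|s\|\le\delta$. Let
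$$M=\frac{L_0+L_1}{\epsilon\sigma},\qquad E(\xi)=\nabla^2f(x+\xi s)-H .$$
Since $\epsilon\le\min(1,\|g\|)$, AS.3 gives $\|E(\xi)\|\le\xi M\sigma\|g\|\|s\|$ for $\xi\in[0,1]$. Hence
$$f(x+s)-f(x)+q=\int_0^1(1-\xi)\,s^\top E(\xi)s\,d\xi\le\tfrac16M\sigma\|g\|\|s\|^3,$$
$$\|\nabla f(x+s)-g-Hs\|=\Big\|\int_0^1E(\xi)s\,d\xi\Big\|\le\tfrac12Mt^2\|g\| .$$
Lemma 1.1 therefore shows that, whenever $\sigma\ge\kappa_{\max}/\gamma_3$,
$$1-\rho\le\frac M3,\qquad R\le\begin{cases}at+\frac12Mt^2&\text{for a Newton step,}\\[2pt] 1+\kappa_C^2\nu/\epsilon+\frac12M\theta^2\kappa_C^2&\text{for a curvature step.}\end{cases}\tag{2.1}$$

All three tests can be read off from (2.1). This gives the bound on $\sigma_k$ that is obtained in [6, Lemmas 2.1–2.3].

**Lemma 2.1.** *Under AS.1 and AS.3, $\sigma_k\le\kappa_{\max}/\epsilon$ for all $k$.*

**Proof.** Suppose that $\sigma_k\ge\kappa_{\max}/(\gamma_3\epsilon)$. Then (2.1) holds with $M\le\min(3(1-\eta_2),\vartheta)$. It gives $\rho\ge\eta_2$, and hence (T1). It gives $R\le\kappa_{\rm upnewt}$ for a Newton step and $R\le c+\kappa_C^2\nu/\epsilon$ for a curvature step, and hence (T2). For a Newton step with $t<1/\kappa_{\rm slow}$, it gives
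$$R\le\frac{2a\kappa_{\rm slow}+\vartheta}{2\kappa_{\rm slow}^2}=\frac12,$$
and hence (T3). Thus $\sigma_{k+1}\le\sigma_k$.

If instead $\sigma_k<\kappa_{\max}/(\gamma_3\epsilon)$, then $\sigma_{k+1}\le\gamma_3\sigma_k<\kappa_{\max}/\epsilon$. Since $\sigma_0\le\kappa_{\max}/\epsilon$, the result follows by induction. $\square$

We come to the central inequality. Its constant, also independent of $\epsilon$, is
$$K=\max\Big(\kappa_{\rm decr}\log_2(6\kappa_{\rm upnewt}),\ \ \kappa_{\rm ncurv}\log_2\big(6(c+\kappa_C^2)\big)\Big).$$

**Lemma 2.2.** *Under AS.1–AS.3, every successful iteration satisfies*
$$1+\log_2\frac{\|g_{k+1}\|}{\|g_k\|}\ \le\ K\epsilon^{-3/2}\,\frac{f(x_k)-f(x_{k+1})}{D}.\tag{2.2}$$

**Proof.** The left side is $\log_2(2R)$ and the right side is positive by (T1), so we may assume that $R>\frac12$. Set
$$z=\frac{\kappa_{\max}}{\epsilon\sigma},\qquad w=\frac{\nu\sqrt z}{\epsilon},\qquad(\alpha,\beta)=\begin{cases}(\kappa_{\rm decr},\ \kappa_{\rm upnewt})&\text{for a Newton step,}\\ (\kappa_{\rm ncurv},\ c+\kappa_C^2)&\text{for a curvature step.}\end{cases}$$
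Lemma 2.1 gives $z\ge1$, and so $w\ge1$. We show that the decrease is at least linear in $w$, while $R$ is at most quadratic in $w$.

For a Newton step, (T3) gives $t\ge1/\kappa_{\rm slow}$. Since $\nu/\sqrt\sigma=\epsilon^{3/2}w/\sqrt{\kappa_{\max}}$, (T1) and Lemma 1.1 yield, for both kinds of step,
$$f(x_k)-f(x_{k+1})\ge\eta_1q\ge\frac{D\epsilon^{3/2}}{\alpha}\,w.\tag{2.3}$$

Next, we have
$$R\le\beta z\,\frac{\nu}{\epsilon}\le\beta w^2.\tag{2.4}$$
Indeed, if $\sigma\ge\kappa_{\max}$, this follows from (2.1), because $M\le3(1-\eta_2)z$ and both $z$ and $\nu/\epsilon$ are at least one. If $\sigma<\kappa_{\max}$, it follows from (T2), because $1/\epsilon<z$ and $\kappa_k\le\beta\nu/\epsilon$.

As $w\ge1$ and $w^2\le3^w$, (2.4) gives $2R\le(6\beta)^w$. Thus $\log_2(2R)\le w\log_2(6\beta)$, and bounding $w$ by (2.3) proves (2.2). $\square$

It remains to sum.

**Theorem 2.3.** *Under AS.1–AS.3, AN2CLS produces a point $x_\epsilon$ with $\|\nabla f(x_\epsilon)\|\le\epsilon$ after at most*
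$$N=K\epsilon^{-3/2}+\frac{|\log\epsilon|+\log\|g_0\|}{\log2}+1$$
*successful iterations, and after at most*
$$\Big(1+\frac{|\log\gamma_1|}{\log\gamma_2}\Big)N+\frac1{\log\gamma_2}\Big(\log\frac{\kappa_{\max}}{\sigma_0}+|\log\epsilon|\Big)$$
*iterations in total.*

**Proof.** Let $k$ be an iteration with $\|g_k\|>\epsilon$, and let $S$ be the number of successful iterations among $0,\dots,k$. Sum (2.2) over the successful iterations before $k$, of which there are at least $S-1$. The other iterations leave the iterate unchanged, so the sum telescopes:
$$S-1+\log_2\frac{\|g_k\|}{\|g_0\|}\le K\epsilon^{-3/2}\,\frac{f(x_0)-f(x_k)}D\le K\epsilon^{-3/2}.$$
Since $\|g_k\|>\epsilon$, this gives $S\le N$.

The rest is the usual argument for adaptive regularization [1]. By Step 4 and Lemma 2.1,
$$\sigma_0\,\gamma_1^{S}\,\gamma_2^{\,k+1-S}\le\sigma_{k+1}\le\kappa_{\max}/\epsilon .$$
Taking logarithms bounds $k+1$ by the second quantity in the statement. In particular, the algorithm terminates. $\square$

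Theorem 2.3 has fewer hypotheses and a better order than [6, Theorem 2.5]. The explicit constants of that theorem are obtained by using (T2) in place of (2.4).

**Corollary 2.4 (the theorem of Gratton, Jerad and Toint).** *Assume AS.1–AS.4. Let $\kappa_\mu=\kappa_B/\theta$, or $\kappa_\mu=\kappa_B$ if the step computation ensures that $\mu_k\le\kappa_B$. Define*
$$\kappa_{\rm upncurv}=c+\frac{\kappa_C\kappa_\mu}{\sqrt{\sigma_{\min}}},\qquad\kappa_\star=\kappa_{\rm decr}(1+\log_2\kappa_{\rm upnewt})+\kappa_{\rm ncurv}(1+\log_2\kappa_{\rm upncurv}).$$
*Then both bounds of Theorem 2.3 hold with $K$ replaced by*
$$\kappa_\star+\frac{(\kappa_{\rm decr}+\kappa_{\rm ncurv})\,|\log\epsilon|}{\log2}.\tag{2.5}$$

**Proof.** We have $f(x_k)\le f(x_0)$ and $\sigma_k\ge\sigma_{\min}$. For a curvature step, (1.2) and AS.4 then give $\theta\mu_k\le\kappa_B$, so that $\mu_k\le\kappa_\mu$ and $\kappa_k\le\kappa_{\rm upncurv}$.

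In the proof of Lemma 2.2, (T2) and $w\ge1$ give $\log_2(2R)\le w\log_2(2\kappa_k/\epsilon)$. By (2.3), inequality (2.2) therefore holds with $K$ replaced by the larger of
$$\kappa_{\rm decr}\log_2(2\kappa_{\rm upnewt}/\epsilon)\quad\text{and}\quad\kappa_{\rm ncurv}\log_2(2\kappa_{\rm upncurv}/\epsilon).$$
The sum of these two positive numbers is (2.5), and the proof of Theorem 2.3 applies unchanged. $\square$

Two comments complete the comparison with [6].

1. The constant $\kappa_\mu$ accounts for a small slip in the proof of [6, Lemma 2.4], which derives $\mu_k\le\kappa_B/\theta$ and then substitutes $\kappa_B$. Both step computations proposed in [6], exact and Krylov, ensure $\mu_k\le\max(0,-\lambda_{\min}(H_k))\le\kappa_B$. For them, and whenever $\theta=1$, Corollary 2.4 gives exactly the printed bounds. For an arbitrary step computation, the printed bounds follow from Theorem 2.3 when $\epsilon\le1/(3+3\kappa_C^2)$, since $K$ is then at most (2.5) for every $\kappa_\mu\ge0$. In the remaining cases we retain the factor $1/\theta$.

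2. Inequalities (2.3) and (2.4) explain the logarithmic factor in [6]. Counting the classes separately assigns to each step that does not halve the gradient both the smallest possible decrease, of order $\epsilon^{3/2}$, and the largest permitted growth, of order $1/\epsilon$. These cannot occur together. A decrease of order $\epsilon^{3/2}$ forces $w=\mathcal O(1)$, and then $R=\mathcal O(1)$.

## 3 Conclusions and Perspectives

The first-order complexity of AN2CLS follows from a bound on its regularization parameter and one telescoping inequality. The resulting $\mathcal O(\epsilon^{-3/2})$ bound requires only AS.1–AS.3. Its order matches the lower bound of [2], which applies because AS.3 covers all functions with a Lipschitz continuous Hessian.

We have not treated the second-order variant of AN2CLS in [6] or the tensor methods of [7]. Their analyses count iterations by classes in the same way, and it is natural to ask whether an analogue of (2.2) would shorten them too.

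## References

[1] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, 163:359–368, 2017.

[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[3] N. Doikov and Yu. Nesterov. Gradient regularization of Newton method with Bregman distances. *Mathematical Programming*, 204:1–25, 2024.

[4] S. Fang, N. Marumo and A. Takeda. Parameter-free cubic-regularized Newton method: sharp complexity and generalized smoothness. arXiv:2607.10741, 2026.

[5] S. Gratton, S. Jerad and Ph. L. Toint. Yet another fast variant of Newton's method for nonconvex optimization. *IMA Journal of Numerical Analysis*, 45(2), 2025.

[6] S. Gratton, S. Jerad and Ph. L. Toint. A fast Newton method under local Lipschitz smoothness. arXiv:2505.04807, 2025. Numbering refers to the version dated 11 February 2026.

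[7] S. Jerad. Fast adaptive tensor methods under local smoothness. arXiv:2606.30225, 2026.

[8] Y. Jiang, C. He, C. Zhang, D. Ge, B. Jiang and Y. Ye. Beyond nonconvexity: a universal trust-region method with new analyses. arXiv:2311.11489, 2023.

[9] K. Mishchenko. Regularized Newton method with global $\mathcal O(1/k^2)$ convergence. *SIAM Journal on Optimization*, 33(3):1440–1462, 2023.

[10] Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108:177–205, 2006.

[11] A. Semenov, M. Jaggi and N. Doikov. Gradient-normalized smoothness for optimization with approximate Hessians. arXiv:2506.13710, 2025.

[12] C. Xie, C. Li, C. Zhang, Q. Deng, D. Ge and Y. Ye. Trust region methods for nonconvex stochastic optimization beyond Lipschitz smoothness. *AAAI Conference on Artificial Intelligence*, 2024.

[13] J. Zhang, T. He, S. Sra and A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. *International Conference on Learning Representations*, 2020.

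[14] Y. Zhou, J. Xu, B. Li, C. Bao, C. Ding and J. Zhu. A regularized Newton method for nonconvex optimization with global and local complexity guarantees. arXiv:2502.04799, 2025.
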